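\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{rem}[theo]{Remark}
\newtheorem{prop}[theo]{Proposition}
\newcommand{\er}{\mathbb{R}}
\newcommand{\ha}{\mathbb{H}}
\newcommand{\e}{\varepsilon}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\pf}{\noindent{\bf Proof.}\ }
\newcommand{\epf}{\hfill$\Box$\medskip}

\begin{document}

\title{\bf A note on Gaussian innovations at two sampling frequencies in AR-ARCH models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a time series can follow a nonparametric AR-ARCH model of order one with Gaussian innovations at two different sampling frequencies. For a real valued time-homogeneous Markov process whose mean and volatility functions at the higher frequency are continuous, with volatility bounded away from zero, we show that this forces the homoscedastic linear AR(1) model. The two sampling intervals are arbitrary, and time may be discrete or continuous. The main tool is a rigidity theorem for Markov kernels on the line. A kernel that preserves normality for a connected family of normal laws, with means covering the line and variances bounded away from zero and infinity, is almost everywhere an affine map plus independent Gaussian noise.
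\end{abstract}

\section{Introduction}

Neumeyer \& Selk (2012) test whether the independent innovations in the AR-ARCH model $X_j=m(X_{j-1})+\sigma(X_{j-1})\e_j$ are Gaussian, leaving the functions $m$ and $\sigma$ unspecified. Their hypothesis refers to a sampling interval, and this interval is often chosen by the statistician. The same price may be recorded daily or weekly. For the linear Gaussian AR(1) model the choice does not matter. In this note we ask whether any other model has Gaussian innovations at two frequencies, when each frequency is allowed its own mean and volatility function.

The answer is no, provided that $m$ and $\sigma$ at the higher frequency are continuous and $\inf\sigma>0$. In particular, unless such a model is linear and homoscedastic, there is no horizon $k\geq2$ at which its forecast distributions are all normal. The result holds for every real valued time-homogeneous Markov process. It needs neither stationarity nor growth conditions, and the longer sampling interval need not be a multiple of the shorter one.

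Changes of frequency have mostly been studied in parametric classes. Drost \& Nijman (1993) showed that GARCH models with independent innovations are in general not closed under temporal aggregation. They and Meddahi \& Renault (2004) obtained closed classes by weakening the assumptions on the innovations. Abadir, Luati \& Paruolo (2023) computed the non-normal forecast densities of the Gaussian GARCH(1,1) model. We know of no result that covers unspecified $m$ and $\sigma$.

The difficulty lies in models where both functions vary and $\sigma$ is bounded. A two-step forecast law is a mixture of normal laws over mean and variance, and such a mixture can itself be normal (see Teicher (1960)). In fact there are many heteroscedastic models whose stationary law is exactly normal, and many whose two-step law from one starting point is. One therefore has to compare different starting points. This leads to the question which Markov kernels map normal laws to normal laws. The closest result we know is Theorem III.2 of De Palma, Mari, Giovannetti \& Holevo (2015). It says that a Feller operator on measures on $\er^d$ which maps \emph{every} normal law to a normal law is an affine map plus Gaussian noise. Their proof differentiates freely in the mean and in the variance. In our problem normality is known only along the curve $x\mapsto(m(x),\sigma^2(x))$, whose shape is arbitrary. We prove that in dimension one a curve suffices if its means cover the line and its variances stay in a compact subset of $(0,\infty)$.

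Section \ref{sec-main} contains the result for AR-ARCH models. In sections \ref{sec-AR} and \ref{sec-ARCH} we remove all regularity assumptions for AR models and for ARCH and multiplicative models. The theorem on kernels is proved in section \ref{sec-curve}. Section \ref{sec-ex} gives examples that mark the limits of the results.

\section{Main results}

\subsection{AR-ARCH model}\label{sec-main}

Let $P_t$, with $t\in\{1,2,\ldots\}$ or $t\in(0,\infty)$, be the transition kernels of a real valued Markov process, so that $P_sP_t=P_{s+t}$. Assume that for some lag $s$
\begin{equation}\label{mod}
P_s(x,\cdot)=N(m(x),\sigma^2(x)),\qquad x\in\er,
\end{equation}
with measurable functions $m$ and $\sigma>0$. Thus $X_0,X_s,X_{2s},\ldots$ follows an AR-ARCH model with Gaussian innovations. We call a lag $t$ \emph{Gaussian} if $P_t(x,\cdot)$ is normal for almost every $x$. Point masses count as normal, and ``almost every'' refers to Lebesgue measure. A Markov kernel $K$ is called \emph{linear} if there are $\theta,b\in\er$ and $w\geq0$ with $K(x,\cdot)=N(\theta x+b,w)$ for almost every $x$.

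We first collect some facts about an arbitrary Markov kernel $K$ on $\er$. For $\gamma=(a,v)\in\ha=\er\times(0,\infty)$ let $N_\gamma=N(a,v)$, with density $\varphi_\gamma$. We call $v$ the \emph{height} of $\gamma$. Put
\[
S=\{\gamma\in\ha: N_\gamma K\mbox{ is normal}\},\qquad
U_\lambda(\gamma)=\iint e^{\lambda y}K(x,dy)\,\varphi_\gamma(x)\,dx ,
\]
and suppose that $S$ contains a point $\gamma_0$. For every compact $J\subset(0,\infty)$ there is a constant $C$ with
\begin{equation}\label{bound}
|\log U_\lambda(a,v)|\leq C(1+a^2+\lambda^2),\qquad a,\lambda\in\er,\ v\in J.
\end{equation}
The upper bound follows from H\"older's inequality,
\[
U_\lambda(\gamma)\leq\|\varphi_\gamma/\varphi_{\gamma_0}\|_{L^p(N_{\gamma_0})}\,U_{q\lambda}(\gamma_0)^{1/q},
\]
with $p>1$ so close to one that $p/v>(p-1)/v_0$ on $J$. The lower bound then follows from $U_\lambda U_{-\lambda}\geq1$.

The function $v^{1/2}e^{a^2/(2v)}U_\lambda(a,v)$ is thus a finite Laplace transform in the variables $(a/v,1/v,\lambda)$. It is real analytic, and it is log-convex in these variables. In particular the mean $A(\gamma)$ and the variance $W(\gamma)$ of $N_\gamma K$ are analytic on $\ha$, and $S$ is the zero set of the analytic function
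\[
D(\gamma)=\int_{-1}^1\big(\log U_\lambda(\gamma)-\lambda A(\gamma)-\lambda^2W(\gamma)/2\big)^2d\lambda .
\]
By (\ref{bound}), $W$ is bounded on $S\cap(\er\times J)$.

Let $Z$ denote a random variable with the tilted law
\[
Q_\gamma^\lambda(dx)=U_\lambda(\gamma)^{-1}\Big(\int e^{\lambda y}K(x,dy)\Big)\varphi_\gamma(x)\,dx,
\]
and write $E_\gamma^\lambda$ for the expectation. We abbreviate $A=A(\gamma)$, $A'=A(\gamma')$, and so on. For $\gamma,\gamma'\in S$ we have
\begin{equation}\label{tilt}
E_\gamma^\lambda\Big[\frac{\varphi_{\gamma'}(Z)}{\varphi_\gamma(Z)}\Big]=\frac{U_\lambda(\gamma')}{U_\lambda(\gamma)}=\exp\Big(\lambda(A'-A)+\frac{\lambda^2}{2}(W'-W)\Big).
\end{equation}
Part (a) of the next lemma is the classical Harnack inequality for the heat equation, applied to $U_\lambda$.

\begin{lemma}\label{lem-har}
Let $\gamma,\gamma'\in S$ with $v<v'$.

(a) We have $W\leq W'$ and
\begin{equation}\label{har}
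(A'-A)^2\leq(W'-W)\Big(\frac{(a'-a)^2}{v'-v}+\log\frac{v'}{v}\Big).
\end{equation}

(b) If $W=W'$, then $(A'',W'')=(A,W)$ for all $\gamma''\in S$ with $W''\leq W$.
\end{lemma}

\pf The maximum of $2\log(\varphi_\gamma/\varphi_{\gamma'})$ is the last factor in (\ref{har}). By (\ref{tilt}) this factor bounds $2\lambda(A-A')-\lambda^2(W'-W)$ for all $\lambda$, which gives (a).

If $W=W'$, then $A=A'$ and hence $E_{\gamma'}^\lambda[\varphi_\gamma(Z)/\varphi_{\gamma'}(Z)]=1$. The ratio is bounded, and it is at most $1/2$ outside some compact interval $I$. Therefore $\inf_\lambda Q_{\gamma'}^\lambda(I)>0$. By (\ref{tilt}), $\lambda(A''-A)+\lambda^2(W''-W)/2$ is then bounded from below in $\lambda$. This gives (b).
\epf

We call a connected set $B\subset\er\times(0,v_1]$ a \emph{barrier} if for some $a_1$ both of the following hold:
\begin{itemize}
\item $B$ is unbounded to the left or contains a point $(a,v_1)$ with $a<a_1$;
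\item $B$ is unbounded to the right or contains a point $(a,v_1)$ with $a>a_1$.
\end{itemize}
We say that $K$ \emph{acts linearly} on $B\subset S$ if $A=\theta a+b$ and $W=\theta^2v+w$ on $B$ for some real $\theta,b,w$.

\begin{lemma}\label{lem-bar}
The kernel $K$ is linear if (a) it acts linearly on a barrier, or (b) $S$ contains uncountably many points of the same height.
\end{lemma}

\pf (a) For $\omega\in\er$ put
\begin{equation}\label{h}
\psi(x)=\int e^{i\omega y}K(x,dy)-e^{i\omega(\theta x+b)-\omega^2w/2},\qquad h(\gamma)=\int\psi\,dN_\gamma .
\end{equation}
The function $h$ is bounded and analytic, satisfies $\partial_vh=\frac12\partial_a^2h$, and vanishes on the barrier $B$. Let $(\beta_r)$ be a standard Brownian motion and let $a_0$ be close to $a_1$. The continuous function $(a,v)\mapsto a-a_0-\beta_{v_1-v}$ takes both signs on $B$, so it has a zero there. Hence the bounded martingale $h(a_0+\beta_r,v_1-r)$, $0\leq r<v_1$, hits zero, and optional stopping gives $h(a_0,v_1)=0$. By analyticity $h(\cdot,v_1)\equiv0$. Completeness of the normal location family yields $\psi=0$ almost everywhere. Using all rational $\omega$ we see that $w\geq0$ and that $K$ is linear.

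(b) Since $D$ is analytic, $S$ contains a whole horizontal line. On it $\lambda A+\lambda^2W/2+a^2/(2v)$ is convex in $a$ for every $\lambda$. So $W$ is convex and bounded, hence constant. Then both $A$ and $-A$ are convex. Thus $K$ acts linearly on the line, which is a barrier.
\epf

The following theorem is our main tool. It is proved in section \ref{sec-curve}, using only the facts above.

\begin{theo}\label{theo-ker}
Let $K$ be a Markov kernel on $\er$ and $0<v_*\leq v^*<\infty$. Let $\Gamma\subset\er\times[v_*,v^*]$ be connected and unbounded both to the left and to the right. If $N_\gamma K$ is normal for all $\gamma\in\Gamma$, then $K$ is linear.
\end{theo}

We return to model (\ref{mod}) and suppose that some lag $t>s$ is Gaussian. After subtracting $s$ from $t$ finitely many times we may assume that $u=t-s$ is not a Gaussian lag larger than $s$. We make this choice in all proofs of this section and put
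\[
K=P_u,\qquad \gamma(x)=(m(x),\sigma^2(x)).
\]
From $P_t=P_sK$ we get $\gamma(x)\in S$ for almost every $x$. For these $x$ the identity $P_t=KP_s$ gives
\begin{equation}\label{mix}
\int e^{\lambda m(y)+\lambda^2\sigma^2(y)/2}K(x,dy)=e^{\lambda A(\gamma(x))+\lambda^2W(\gamma(x))/2},\qquad\lambda\in\er .
\end{equation}
Let $(Y_n)$ be a Markov chain with kernel $K$ and $Y_0\sim P_s(0,\cdot)$. For $r\geq s$ every $P_r(x,\cdot)$ is a mixture of nondegenerate normal laws. Hence every $Y_n$ has a density, and
\begin{equation}\label{pos}
(Y_0,Y_n)\mbox{ has a strictly positive density if }nu\geq s .
\end{equation}

\begin{lemma}\label{lem-red}
If $K=P_u$ is linear, then so is $P_s$.
\end{lemma}

\pf Let $K(x,\cdot)=N(\theta x+b,w)$ almost everywhere. The lag $u$ is Gaussian, so $u\leq s$. By (\ref{pos}) we have $w>0$. If $\theta=0$, then $P_s$, which equals $K$ or $KP_{s-u}$, does not depend on $x$ outside a null set. If $\theta\neq0$, then $N(\theta x+b,w)P_s=P_t(x,\cdot)$ is normal for almost every $x$, and Lemma \ref{lem-bar}(b) applies to the kernel $P_s$.
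\epf

\begin{theo}\label{theo-main}
In model (\ref{mod}) let $m$ and $\sigma$ be continuous with $\inf\sigma>0$. There is a Gaussian lag $t>s$ if and only if $m$ is affine and $\sigma$ is constant.
\end{theo}

\pf In the linear model the lag $2s$ is Gaussian. Conversely, let $t$ and $K$ be as above and suppose that $P_s$ is not linear. By Lemma \ref{lem-red}, $K$ is not linear. The closure $\Gamma$ of $\gamma(\er)$ is a connected subset of $S$, and (\ref{mix}) holds for every $x$. The function $\sigma$ is not constant, since otherwise $\Gamma$ would contain a horizontal segment, contrary to Lemma \ref{lem-bar}(b). Put $V=\sup\sigma^2\leq\infty$.

\smallskip
\emph{Step 1. We have $V<\infty$, and there is $c<V$ with $W\geq V$ on $\Gamma\cap\{v>c\}$.}
For $\inf\sigma^2<c<V$ let $g(c)$ be the supremum of $W$ on $\Gamma\cap\{v\leq c\}$. It is finite by Lemma \ref{lem-har}(a). Letting $\lambda\to\infty$ in (\ref{mix}) shows that
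\[
\sigma^2(Y_{n+1})\leq W(\gamma(Y_n))\quad\mbox{almost surely}.
\]
Suppose that $g(c)<V$ for all $c$. Fix $c_0\in(\inf\sigma^2,V)$ and put $c_{n+1}=\max(c_n,g(c_n))<V$. Then $\sigma^2(Y_0)\leq c_0$ implies $\sigma^2(Y_n)\leq c_n$ almost surely, contrary to (\ref{pos}). Hence $V\leq g(c)<\infty$ for some $c$, and Lemma \ref{lem-har}(a) gives the claim.

\smallskip
\emph{Step 2. The law $P_t(x,\cdot)$ does not depend on $x$.}
By Step 1 and Theorem \ref{theo-ker}, $m$ is bounded from above or from below. Letting $\lambda\to\infty$ or $\lambda\to-\infty$ in (\ref{mix}) gives $W\leq V$ on $\Gamma$. Thus $W=V$ at all points of $\Gamma$ above height $c$, and these have more than one height. By Lemma \ref{lem-har}(b), $(A,W)$ has a constant value $(a^*,V)$ on $\Gamma$. So $P_t(x,\cdot)=\pi:=N(a^*,V)$ for all $x$. From $P_tP_s=P_sP_t$ we get $\pi P_s=\pi$, that is,
\begin{equation}\label{inv}
\int\exp\Big(\lambda(m(y)-a^*)-\frac{\lambda^2}{2}(V-\sigma^2(y))\Big)\pi(dy)=1,\qquad\lambda\in\er .
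\end{equation}

\emph{Step 3. The set $\Gamma$ is a barrier.}
Define $h$ by (\ref{h}) with $(\theta,b,w)=(0,a^*,V)$. It vanishes on $\Gamma$. Since $K$ is not linear, we can choose $\omega$ with $h\not\equiv0$. We use the local form of the zero set of $h$ (compare Angenent (1988)). Because $\partial_a^i\partial_v^jh=2^{-j}\partial_a^{i+2j}h$, there is a least $k$ with $d=\partial_a^kh(a^*,V)\neq0$, and the Taylor series of $h(a^*+x,V+y)$ contains only monomials $x^iy^j$ with $i+2j\geq k$. For small $\delta$ and $x\neq0$ and for $|y|\leq\delta x^2$ we obtain
\[
h(a^*+x,V+y)=\frac{d\,x^k}{k!}\big(1+O(\delta)+O(|x|)\big)\neq0 .
\]
Hence there is a constant $C$ such that all points of $\Gamma$ near $(a^*,V)$ satisfy
\begin{equation}\label{par}
(a-a^*)^2\leq C(V-v).
\end{equation}
Suppose that $\Gamma$ is bounded to the left and contains no point $(a,V)$ with $a<a^*$. By compactness, (\ref{par}) then holds on all of $\Gamma\cap\{a\leq a^*\}$ with a larger $C$. For $\lambda<0$ the integrand in (\ref{inv}) is therefore at most $e^{C/2}$. As $\lambda\to-\infty$ it tends to zero unless $\gamma(y)=(a^*,V)$. By dominated convergence $\gamma$ is constant, which is false. The same argument applies on the right, so $\Gamma$ is a barrier with $(a_1,v_1)=(a^*,V)$.

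By Step 2, $K$ acts linearly on $\Gamma$. Lemma \ref{lem-bar}(a) now shows that $K$ is linear, a contradiction.
\epf

For stationary processes the conclusion extends to the times between the observations.

\begin{cor}
Under the assumptions of Theorem \ref{theo-main}, let the process be stationary and let some lag $t>s$ be Gaussian. Then $X_0$ and $X_s$ are independent, or the whole process is Gaussian, and thus a linear AR(1) or an Ornstein--Uhlenbeck process.
\end{cor}

\pf We follow the idea of Sarmanov \& Bratoeva (1967). By Theorem \ref{theo-main} and stationarity we may standardize so that $X_0\sim N(0,1)$ and $P_s(x,\cdot)=N(\theta x,1-\theta^2)$ with $|\theta|<1$. Let $\theta\neq0$. On $L^2(N(0,1))$ the operator $P_s$ has the simple eigenvalues $\theta^k$, with the Hermite polynomials $H_k$ as eigenfunctions. Each $P_r$ commutes with $P_s$, so $P_rH_k=\rho_k(r)H_k$. The function $|\rho_k|$ is multiplicative and at most one, hence $|\rho_k(r)|=|\theta|^{kr/s}$.

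Fix $r$. Since $E[X_r^2\mid X_0=x]=1+\rho_2(x^2-1)$ is nonnegative, $\rho_2=\rho_1^2$, and the conditional variance is constant. Given $X_0=x$, therefore, $X_r/x\to\rho_1$ in probability as $x\to\infty$ outside a null set. For every $k$ the $k$th moment of $X_r/x$ tends to $\rho_k$. By uniform integrability $\rho_k=\rho_1^k$. So $P_r(x,\cdot)=N(\rho_1x,1-\rho_1^2)$ almost everywhere.
\epf

\begin{rem}\rm
Let a series satisfy the null hypothesis of Neumeyer \& Selk (2012) with continuous $m,\sigma$ and $\inf\sigma>0$, and suppose it is not a homoscedastic linear AR(1) series. By Theorem \ref{theo-main} every subsampled series $(X_{kj})_j$, $k\geq2$, either leaves the AR-ARCH class or has non-Gaussian innovations. A rejection for weekly data is thus compatible with Gaussian daily innovations. The theorem does not say which of the two failures occurs. The residual distribution function sees only the marginal law of the errors, and their independence of the past is the subject of the test by Hu\v{s}kov\'a, Neumeyer, Niebuhr \& Selk (2019).

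If in addition $m$ and $\sigma$ are real analytic, then for each $k\geq2$ the starting points with a normal $k$-step law form a discrete set. Indeed, if there are any, they are the zeros of the analytic function $D\circ\gamma\not\equiv0$ belonging to $K=P_{k-1}$. $\blacksquare$
\end{rem}

We do not know whether continuity and $\inf\sigma>0$ can be dropped from Theorem \ref{theo-main}. They can be dropped in the following two submodels, where the proofs are much shorter.

\subsection{AR model}\label{sec-AR}

\begin{theo}
In model (\ref{mod}) let $\sigma$ be constant and $m$ measurable. If some lag $t>s$ is Gaussian, then $m$ is almost everywhere equal to an affine function.
\end{theo}

\pf If $S$ has uncountably many points of height $\sigma^2$, apply Lemmas \ref{lem-bar}(b) and \ref{lem-red}. Otherwise $m$ takes only countably many values outside a null set. By (\ref{mix}) the conditional law of $m(Y_{n+1})$ given $Y_n$ is normal with mean $A(m(Y_n),\sigma^2)$. Being discrete, it is degenerate. By induction $m(Y_n)$ is almost surely a function of $Y_0$, and (\ref{pos}) shows that $m$ is constant almost everywhere.
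\epf

\subsection{ARCH and multiplicative models}\label{sec-ARCH}

Here we assume $m=c\sigma$ for a constant $c$. This is the multiplicative structure of Dette, Pardo-Fern\'andez \& Van Keilegom (2009), and $c=0$ gives the ARCH model.

\begin{theo}
In model (\ref{mod}) let $\sigma>0$ be measurable and $m=c\sigma$. If some lag $t>s$ is Gaussian, then $\sigma$ is constant almost everywhere.
\end{theo}

\pf The law $P_t(x,\cdot)$ is that of $\sigma(Y)(c+\e)$, where $Y\sim K(x,\cdot)$ and $\e\sim N(0,1)$ are independent. It gives mass $\Phi(c)$ to $(0,\infty)$, with $\Phi$ the standard normal distribution function. If it equals $N(A,W)$, it is therefore the law of $W^{1/2}(c+\e)$. Comparing second and fourth moments gives $E\sigma^2(Y)=W$ and $E\sigma^4(Y)=W^2$. Thus $\sigma^2(Y_{n+1})=W(\gamma(Y_n))$ almost surely. By induction $\sigma(Y_n)$ is a function of $Y_0$, and (\ref{pos}) completes the proof.
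\epf

\section{Kernels that preserve normality along a curve}\label{sec-curve}

In this section we prove Theorem \ref{theo-ker}. The aim is to find a barrier on which $K$ acts linearly. We locate the tilted variable $Z$ for large $|\lambda|$ and deduce that (\ref{har}) is asymptotically sharp for suitable pairs of points. This determines $A$ and $W$.

An \emph{arc} is the graph $\{(a(v),v):v\in I\}\subset S$ of an analytic function on an open interval. Dots denote derivatives in $v$ along an arc. By Lemma \ref{lem-har}(a) and continuity, all points of $S$ with the same height $v\in I$ have the same value of $W$.

Fix a point $\gamma$ of an arc and put $a^\circ=a-v\dot a$. The function $l=\log\varphi_\gamma(Z)$ has derivative $\dot l=(Z-a^\circ)^2/(2v^2)+\mbox{const}$, and $\ddot l$ is a quadratic polynomial in $Z$. Differentiating $\log U_\lambda=\lambda A+\lambda^2W/2$ twice along the arc gives
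\[
E_\gamma^\lambda\dot l=\lambda\dot A+\lambda^2\dot W/2,\qquad
\Var_\gamma^\lambda\dot l+E_\gamma^\lambda\ddot l=\lambda\ddot A+\lambda^2\ddot W/2 .
\]
Hence, as $|\lambda|\to\infty$,
\begin{equation}\label{mom}
E_\gamma^\lambda(Z-a^\circ)^2=v^2\dot W\lambda^2+O(|\lambda|),\qquad
\Var_\gamma^\lambda\big((Z-a^\circ)^2\big)=O(\lambda^2).
\end{equation}
For two disjoint arcs $\gamma_i,\gamma_j$ over the same interval put $\delta_{ij}=a_j-a_i$ and $\vartheta_{ij}=(A_j-A_i)/\delta_{ij}$. At a common height $v$, identity (\ref{tilt}) reads
\begin{equation}\label{same}
E_{\gamma_i}^\lambda\exp\big(\delta_{ij}(Z-a_i-\lambda\vartheta_{ij}v)/v\big)=\exp\big(\delta_{ij}^2/(2v)\big),
\end{equation}
and Jensen's inequality gives
\begin{equation}\label{jen}
\delta_{ij}\big(E_{\gamma_i}^\lambda Z-a_i-\lambda\vartheta_{ij}v\big)\leq\delta_{ij}^2/2 .
\end{equation}

\begin{lemma}\label{lem-arcs}
(a) Let $\gamma_1,\gamma_2$ be disjoint arcs over $I$. If $\dot W$ is constant and equal to $\vartheta_{12}^2$, then $K$ acts linearly on their union.

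(b) $K$ acts linearly on the union of any three disjoint arcs over $I$.
\end{lemma}

\pf First assume only that $\dot W=\vartheta_{1j}^2$ on $I$, for disjoint arcs $\gamma_1,\gamma_j$. Fix $v\in I$ and consider
\[
F(r)=\frac{W(v+r)-W(v)}{r}\big(a_j(v)-a_1(v+r)\big)^2-\big(A_j(v)-A_1(v+r)\big)^2 .
\]
This function is analytic at $r=0$, with $F(0)=0$. By (\ref{har}), $F(r)\geq-Cr^2$ for small $r$ of either sign. So $F'(0)=0$, which means
\begin{equation}\label{ode}
\delta_{1j}\ddot W+4\vartheta_{1j}(\dot A_1-\vartheta_{1j}\dot a_1)=0 .
\end{equation}

(a) By continuity $\vartheta_{12}$ is a constant $\theta$. If $\theta\neq0$, then $A_1-\theta a_1$ is constant by (\ref{ode}). If $\theta=0$, then $W$ is constant, and so is $A_1$ by (\ref{har}). In both cases $A_2-\theta a_2=A_1-\theta a_1$, and $W-\theta^2v$ is constant.

(b) Number the arcs so that $a_0<a_1<a_2$. By (\ref{jen}),
\[
\lambda\vartheta_{10}v+\delta_{10}/2\leq E_{\gamma_1}^\lambda Z-a_1\leq\lambda\vartheta_{12}v+\delta_{12}/2\qquad\mbox{for all }\lambda .
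\]
Hence $\vartheta_{10}=\vartheta_{12}=:\vartheta$. Since $\delta_{10}<0<\delta_{12}$, (\ref{same}) shows that $E_{\gamma_1}^\lambda(Z-\lambda\vartheta v)^2$ is bounded in $\lambda$. Comparison with (\ref{mom}) gives $\dot W=\vartheta^2$. So (\ref{ode}) holds for $j=0$ and $j=2$, and subtraction yields $\ddot W=0$. Now apply (a) to both pairs.
\epf

A \emph{right tail} is a path $[0,\infty)\to S$ along which $a\to\infty$ and the height is strictly monotone with a limit in $(0,\infty)$. Left tails are defined likewise. A tail is \emph{descending} if its height decreases. Every terminal part of a descending tail is a barrier.

The next lemma shows that a tail controls the tilted laws at all lower heights. Its first half is the convexity argument familiar from the G\"artner--Ellis theorem (see Dembo \& Zeitouni (1998)).

\begin{lemma}\label{lem-dir}
Let $S$ contain a right tail with limiting height $v_+$. Then there are $\theta\in\er$ and numbers $\lambda_n$ of constant sign, with $|\lambda_n|\to\infty$ and $\theta\lambda_n\leq0$, such that
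\[
E_\gamma^{\lambda_n}(Z/\lambda_n-\theta v)^2\to0\qquad\mbox{for all }\gamma=(a,v)\in\ha\mbox{ with }v<v_+ .
\]
\end{lemma}

\pf Put $L_r(a,v,\lambda)=r^{-2}\log U_{r\lambda}(ra,v)$ for $r\geq1$. The functions $L_r+a^2/(2v)+(\log v)/(2r^2)$ are convex in $(a/v,1/v,\lambda)$, and they are locally uniformly bounded by (\ref{bound}). Hence $L_{r_n}$ converges locally uniformly to some $L$ along a sequence $r_n\to\infty$.

Along the tail $W$ is monotone and bounded, so it has a limit $W_+$. For $c>0$ and large $n$ the tail contains points $(r_nc,v_n)$, and $v_n\to v_+$. Therefore
\[
L(c,v_+,\lambda)=\lambda\bar A(c)+\lambda^2W_+/2,\qquad c>0,
\]
for some function $\bar A$. As $\lambda\bar A(c)+c^2/(2v_+)$ is convex in $c$ for every $\lambda$, the function $\bar A$ is affine. Let $\theta$ be its slope. Choose $\lambda\in\{-1,1\}$ with $\lambda\theta=-|\theta|$ and put $\lambda_n=\lambda r_n$.

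Write $Q_n=Q^{\lambda_n}_{(r_nc,v_+)}$. For $|\delta|<c$ the first equality in (\ref{tilt}), which holds on all of $\ha$, gives
\[
\int\exp\Big(\frac{r_n\delta(x-r_nc)}{v_+}\Big)Q_n(dx)=\exp\Big(r_n^2\Big(\frac{\delta^2}{2v_+}-|\theta|\delta+o(1)\Big)\Big).
\]
Markov's inequality with small $\delta$ of both signs shows that $Z/r_n\to c-|\theta|v_+$ in probability under $Q_n$.

Now fix $\gamma$ with $v<v_+$. Let $\eta>0$ and take $c=(|\theta|+\eta)(v_+-v)$. The density of $Q_\gamma^{\lambda_n}$ with respect to $Q_n$ is proportional to $\exp(-\kappa r_n^2(x/r_n-z_n)^2)$, where
\[
\kappa=\frac1{2v}-\frac1{2v_+}>0,\qquad z_n\to-(|\theta|+\eta)v .
\]
Under $Q_n$ we have $Z/r_n-z_n\to\eta v_+$ in probability. So the normalizing integral is eventually at least $\frac12\exp(-4\kappa r_n^2\eta^2v_+^2)$, and then
\[
Q_\gamma^{\lambda_n}\big(|Z/r_n-z_n|>y\big)\leq2\exp\big(-\kappa r_n^2(y^2-4\eta^2v_+^2)\big),\qquad y>0 .
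\]
Thus $\limsup_nE_\gamma^{\lambda_n}(Z/r_n-z_n)^2\leq4\eta^2v_+^2$. Letting $\eta\to0$ proves the lemma.
\epf

\begin{lemma}\label{lem-tail}
Let $S$ contain a descending left tail $T_-$ with limiting height $v_-$ and a right tail $T_+$ with limiting height $v_+$. Assume that (i) $v_-<v_+$, or (ii) $v_-=v_+$ and $T_+$ is descending. Assume also that $T_-$ coincides locally with an arc at each point of a dense subset. Then $K$ is linear.
\end{lemma}

\pf In case (i) shorten $T_-$ so that it lies below height $v_+$. On $T_-$ the variance $W$ is a continuous nondecreasing function of the height. If it is not strictly increasing, then $(A,W)$ is constant on a terminal part of $T_-$ by Lemma \ref{lem-har}(b), and Lemma \ref{lem-bar}(a) applies. So we may assume that it is strictly increasing, with limit $W_-$ at $v_-$. The points of $T_-$ that lie on an arc and have $\dot W>0$ are then dense in $T_-$. We call them regular.

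Call a sequence \emph{remote} if it tends to infinity along $T_-$ or, in case (ii), along $T_+$. By Lemma \ref{lem-har}(a), $W\to W_-$ along every remote sequence. We claim that for each regular $\gamma$ there is a remote sequence $\gamma_n$ with
\begin{equation}\label{rev}
\frac{(A_n-A)^2}{W-W_n}\geq\frac{(a_n-a)^2}{v-v_n}-O(1).
\end{equation}

To see this put $\rho=\dot W^{1/2}$. By (\ref{mom}),
\[
E_\gamma^\lambda\big(|Z-a^\circ|-\rho v|\lambda|\big)^2\leq\frac{E_\gamma^\lambda\big((Z-a^\circ)^2-\rho^2v^2\lambda^2\big)^2}{\rho^2v^2\lambda^2}=O(1).
\]
So there are a sign $\epsilon$, a constant $C$ and a sequence with $|\lambda_n|\to\infty$ such that
\begin{equation}\label{third}
Q_\gamma^{\lambda_n}\big(|Z-a-\kappa_nv|\leq C\big)\geq1/3,\qquad\mbox{where }\kappa_n=\epsilon\rho|\lambda_n| .
\end{equation}
In case (i) we can take $\epsilon=-1$, because along the sequence of Lemma \ref{lem-dir} the variable $Z/|\lambda_n|$ has a nonpositive limit.

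On the tail $T_\epsilon$ consider the function $\gamma'\mapsto\epsilon(a'-a-\kappa_n(v-v'))$. At any fixed point with $v'<v$ it is negative for large $n$, and for fixed $n$ it tends to $+\infty$ along the tail. Its last zeros $\gamma_n$ therefore form a remote sequence. They satisfy $a_n+\kappa_nv_n=a+\kappa_nv$, and $v_-<v_n<v$ for large $n$. For $x=a+\kappa_nv+\xi$ with $|\xi|\leq C$ we obtain
\[
2\log\frac{\varphi_{\gamma_n}(x)}{\varphi_\gamma(x)}=\log\frac v{v_n}+\kappa_n^2(v-v_n)+\frac{\xi^2}v-\frac{\xi^2}{v_n}\geq\frac{(a_n-a)^2}{v-v_n}-\frac{C^2}{v_-}.
\]
Insert this and (\ref{third}) into (\ref{tilt}). Since $2\lambda(A_n-A)-\lambda^2(W-W_n)$ never exceeds the left side of (\ref{rev}), the claim follows.

Let $\theta\geq0$ be the largest limit point of $|A/a|$ along remote sequences. For regular $\gamma$, inequality (\ref{har}) gives $\theta^2\leq(W-W_-)/(v-v_-)$, and (\ref{rev}) gives the reverse inequality. Hence $0<\theta<\infty$ and, by continuity,
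\begin{equation}\label{Wlin}
W=W_-+\theta^2(v-v_-)
\end{equation}
on $T_-$. In case (ii), Lemma \ref{lem-har}(a) extends (\ref{Wlin}) to a terminal part of $T_+$.

It remains to identify $A$. Put $\tilde A=A/\theta$. Let $\gamma$ be regular, with $\epsilon$ and $\gamma_n$ as above, and let $\gamma'\in T_-$ be arbitrary. In view of (\ref{Wlin}), inequalities (\ref{rev}) and (\ref{har}) become
\[
(\tilde A_n-\tilde A)^2\geq(a_n-a)^2-O(1),\qquad(\tilde A_n-\tilde A')^2\leq(a_n-a')^2+O(1).
\]
Along a subsequence $\zeta\tilde A_n\to\infty$ for a sign $\zeta$ that does not depend on $\gamma'$. Taking square roots gives
\[
\zeta(\tilde A_n-\tilde A)\geq\epsilon(a_n-a)-o(1),\qquad\zeta(\tilde A_n-\tilde A')\leq\epsilon(a_n-a')+o(1).
\]
Subtraction shows $\zeta\tilde A-\epsilon a\leq\zeta\tilde A'-\epsilon a'$. Thus every regular point minimizes one of the four functions $\pm\tilde A\pm a$ over $T_-$. By continuity, the image of $T_-$ under $\gamma\mapsto(a,\tilde A)$ lies in a union of at most four lines with slopes $\pm1$. Distinct lines do not meet for large $|a|$, so a terminal part of $T_-$ is mapped into a single line. There $A=\pm\theta a+b$ and (\ref{Wlin}) holds, and Lemma \ref{lem-bar}(a) applies.
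\epf

\noindent{\bf Proof of Theorem \ref{theo-ker}.} Suppose that $K$ is not linear. By Lemma \ref{lem-bar}(b), $D$ does not vanish identically on any horizontal line. The Weierstrass preparation theorem and Puiseux's theorem (see Krantz \& Parks (2002)) then describe its zero set as follows. Near any $p=(a_0,v_0)\in S$, the set $S$ consists of $p$ and finitely many disjoint arcs, each defined over $(v_0-\delta,v_0)$ or over $(v_0,v_0+\delta)$ and tending to $p$.

Consequently the closed set $S\cap(\er\times[v_*,v^*])$ is a graph with compact edges, of which only finitely many meet any bounded set. Consider the component that contains $\Gamma$. Removing the edges that meet $\{a=0\}$ leaves finitely many components. One of them is unbounded to the left and another is unbounded to the right. By K\"onig's lemma each of these two contains a ray. Joining the rays by a shortest finite path gives an injective path $\er\to S$ along which $a$ runs from $-\infty$ to $\infty$. On this path the height is locally strictly monotone on either side of each point, and outside a discrete set the path coincides locally with an arc.

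At a local minimum $p$ of the height, two disjoint arcs leave $p$ upwards. When they are cut off at a common height, they form a barrier together with $p$. By continuity and Lemma \ref{lem-bar}(a), $K$ cannot act linearly on their union, however short they are.

Suppose that the path has two local minima $p_1,p_2$, with heights $\mu_1\leq\mu_2$. Follow it from $p_2$ towards $p_1$ until the height first returns to $\mu_2$. The last piece is a third arc over some interval $(\mu_2,\mu_2+\delta)$, disjoint from the two arcs at $p_2$. Lemma \ref{lem-arcs}(b) gives a contradiction. So there is at most one local minimum. The path therefore ends in a left and a right tail, with limiting heights $v_-$ and $v_+$. Replacing $K(x,\cdot)$ by $K(-x,\cdot)$ if necessary, we assume $v_-\leq v_+$.

Suppose that some point of the path lies below height $v_-$. Then the height has a minimum smaller than $v_+$. Let $\gamma_1,\gamma_2$ be the two arcs at this minimum, shortened to lie below $v_+$, and take $\theta$ and $\lambda_n$ from Lemma \ref{lem-dir}. By (\ref{mom}), $\dot W=\theta^2$ on both arcs. Use (\ref{jen}) with $\lambda=\lambda_n$ for $(i,j)=(1,2)$ and $(2,1)$, divide by $\lambda_n$ and pass to the limit. This gives $\vartheta_{12}=\theta$, and Lemma \ref{lem-arcs}(a) yields a contradiction.

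Hence no point of the path lies below $v_-$. The left tail is then descending, and so is the right tail if $v_+=v_-$. By Lemma \ref{lem-tail}, $K$ is linear. This contradiction completes the proof.
\epf

\section{Further examples}\label{sec-ex}

\subsection{Infinite horizon and a single starting point}

Theorem \ref{theo-main} fails if the second lag is infinite, and it fails if normality is required from one starting point only. The construction stops a Brownian motion at a curve in space and time, as in the embedding of Root (1969).

\begin{prop}
Let $f:\er\to[1/4,1/2]$ be any continuous function. For each of the following properties there is an increasing homeomorphism $m$ of $\er$ such that model (\ref{mod}) with $\sigma^2=f\circ m$ has that property.

(a) The law $N(0,1)$ is invariant for $P_s$.

(b) $P_{2s}(x_0,\cdot)=N(0,1)$ for some $x_0$.
\end{prop}

\pf Let $\beta$ be a standard Brownian motion and let
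\[
\tau=\inf\{r:1-r=f(\beta_r)\}\in[1/2,3/4].
\]
The distribution function $G$ of $\beta_\tau$ is continuous, because $\beta_\tau=a$ implies $\beta_{1-f(a)}=a$. It is strictly increasing, because with positive probability $\beta$ stays in any given open interval during $[1/2,3/4]$. By the strong Markov property, $\beta_1=\beta_\tau+f(\beta_\tau)^{1/2}\e$ with $\e\sim N(0,1)$ independent of $\beta_\tau$. So $\nu P_s=N(0,1)$ whenever $m$ maps the law $\nu$ to $G$.

For (a) take $m=G^{-1}\circ\Phi$. For (b) take $x_0=G^{-1}(1/2)$ and $m(x)=G^{-1}(\Phi((x-x_0)/f(x_0)^{1/2}))$. Then $m(x_0)=x_0$, so $m$ maps $P_s(x_0,\cdot)=N(x_0,f(x_0))$ to $G$.
\epf

\subsection{Other curves and higher order}

Nonlinear kernels can preserve normality along curves that are not covered by Theorem \ref{theo-ker}. Let $K(x,\cdot)$ give mass $e^{\pm x}/(2\cosh x)$ to the points $\pm x$. For every $v$ this is the conditional law of $X\sim N(v,v)$ given $|X|=|x|$. Hence
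\[
N(v,v)K=N(-v,v)K=N(v,v)\qquad\mbox{for all }v>0 .
\]

The restriction to order one in Theorem \ref{theo-main} is also needed. The model $X_j=m(X_{j-2})+\sigma(X_{j-2})\e_j$ with Gaussian innovations has order two. For arbitrary $m$ and $\sigma$, the subsampled series $(X_{2j})_j$ again follows an AR-ARCH model with Gaussian innovations.

\section*{References}

\begin{description}
\item Abadir, K. M., Luati, A. \& Paruolo, P. (2023). \textit{GARCH density and functional forecasts.} J. Econometrics 235, 470--483.

\item Angenent, S. (1988). \textit{The zero set of a solution of a parabolic equation.} J. Reine Angew. Math. 390, 79--96.

\item Dembo, A. \& Zeitouni, O. (1998). \textit{Large Deviations Techniques and Applications.} 2nd ed. Springer, New York.

\item De Palma, G., Mari, A., Giovannetti, V. \& Holevo, A. S. (2015). \textit{Normal form decomposition for Gaussian-to-Gaussian superoperators.} J. Math. Phys. 56, 052202. arXiv:1502.01870.

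\item Dette, H., Pardo-Fern\'andez, J. C. \& Van Keilegom, I. (2009). \textit{Goodness-of-fit tests for multiplicative models with dependent data.} Scand. J. Statist. 36, 782--799.

\item Drost, F. C. \& Nijman, T. E. (1993). \textit{Temporal aggregation of GARCH processes.} Econometrica 61, 909--927.

\item Hu\v{s}kov\'a, M., Neumeyer, N., Niebuhr, T. \& Selk, L. (2019). \textit{Specification testing in nonparametric AR-ARCH models.} Scand. J. Statist. 46, 26--58. arXiv:1610.03215.

\item Krantz, S. G. \& Parks, H. R. (2002). \textit{A Primer of Real Analytic Functions.} 2nd ed. Birkh\"auser, Boston.

\item Meddahi, N. \& Renault, E. (2004). \textit{Temporal aggregation of volatility models.} J. Econometrics 119, 355--379.

\item Neumeyer, N. \& Selk, L. (2012). \textit{A note on nonparametric testing for Gaussian innovations in AR-ARCH models.} arXiv:1211.1204.

\item Root, D. H. (1969). \textit{The existence of certain stopping times on Brownian motion.} Ann. Math. Statist. 40, 715--718.

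\item Sarmanov, O. V. \& Bratoeva, Z. N. (1967). \textit{Probabilistic properties of bilinear expansions of Hermite polynomials.} Theory Probab. Appl. 12, 470--481.

\item Teicher, H. (1960). \textit{On the mixture of distributions.} Ann. Math. Statist. 31, 55--73.
\end{description}

\end{document}
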